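# An Entropy Threshold for Zero-Shot Weight Transfer in μP Perceptrons over a Bounded Training Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot weight transfer tries to obtain a large trained network from a small one without returning to the data. We determine how wide the small network has to be. We consider fully connected networks of any fixed depth, with a smooth non-affine activation and Gaussian initialisation in the maximal update parametrization (μP), trained on the square loss for a fixed number of gradient steps of arbitrary batch size. A transfer rule sees two independent initialisations, of widths $n$ and $N\ge n$, and the total update of the small network. It must output the update that the large network would have learned. If the small update is observed with Gaussian noise of fixed variance, vanishing error for all training runs and all $N$ is possible exactly when the metric entropy of the input domain is $o(n)$ at every scale. On the sphere of $\mathbb R^d$ this means $d=o(n)$. With exact weights the condition is still sufficient, and the transfer can then be done by sampling rows and columns. It is still necessary if the data may depend on the initialisation. On domains of entropy dimension $D$ the error is at most $(D/n)^{1/4-o(1)}$, and the exponent is optimal under noise. We do not claim that the rule is computationally efficient.

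## 1 Introduction

Large models are expensive to train, and model growth methods try to reuse what a small model has already learned [4, 5, 6]. Chen, Kuang, Deng, Han, Bai and dos Reis [1] proposed an explanation of why this works. In their row-column (RC) ansatz, a weight is a function of a row variable and a column variable whose law is shared by all large widths, so that transferring weights amounts to sampling neurons. They state the ansatz for the mean field parametrization (MFP). Their experiments lead them to expect a similar mechanism in the parametrizations used in practice, such as μP [2]. The following example shows the obstacle.

**Example 1.1 (3-layer network).** Let

$$f(x)=\frac1n\sum_{i=1}^n v_i\,\sigma\Big(\frac1n\sum_{j=1}^n w_{ij}\,\sigma(u_j\cdot x)\Big).$$

Under MFP the initial $w_{ij}$ are of order one, both sums are averages, and a sample of neurons estimates them. Under μP the initial $w_{ij}$ have variance $n$. The inner sum then has a central limit part, which changes when the neurons are resampled. A gradient step moves each $w_{ij}$ by order one, in a direction that depends on the network's own initial matrix.

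We address two questions for μP.

1. When do the weights of a small trained network determine the weights that an independently initialised large network would learn from the same, unknown, data?
2. When they do, can the large weights be obtained by sampling?

Our setting is a fully connected network of fixed depth, with smooth non-affine activation, Gaussian initialisation, square loss and a fixed number of gradient steps. Batch sizes and the input dimension are unrestricted. The main contributions are as follows.

1. **A sharp threshold.** From a noisy copy of the small update, transfer to all larger widths is possible if and only if the input domain has metric entropy $o(n)$ at every scale (Theorem 3.3). The amount of training data plays no role. For bounded activations, the same criterion covers arbitrarily many clipped steps of bounded total learning rate (Theorem 3.6).
2. **Rates.** On domains of entropy dimension $D$, the error in the weights is at most $(D/n)^{1/4-o(1)}$, which is optimal under noise. The outputs of the two networks agree to within $(D/n)^{1/2-o(1)}$, simultaneously for all training runs (Theorem 3.4).
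3. **The RC ansatz for μP updates.** With exact weights and under the entropy condition, the large update is close to a sample of the rows and columns of the small update. The indices can be computed without the data (Theorem 3.5).

The key step is a linearisation. Every update that training can produce lies near the convex hull of one finite dictionary, with coefficients that do not depend on the width or the initialisation. Weight transfer thereby becomes a regression problem. All proofs are in the Appendix.

## 2 Related work

### 2.1 Model growth and weight transfer

Net2Net [4] duplicates neurons, and LiGO [5] learns a linear growth operator from data. Ma et al. [6] prove that duplication with suitably rescaled hyperparameters preserves the whole training trajectory. The duplicated network reproduces the *small* model, whereas our target is what a given large initialisation would learn.

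The closest formulation is that of Chijiwa [7], who transports a trajectory between two initialisations of equal width by a permutation. His algorithm uses gradients on the data, and his theorem concerns the gradient at initialisation of a two-layer network. Metanetworks that generalise across μP widths are studied in [8].

### 2.2 Mean field and μP limits

Mean field limits are established in [9] for two layers and in [10] for deep networks. Yang and Hu [2] construct the μP limit for a fixed number of steps on fixed data, which is the basis of hyperparameter transfer [3]. Quantitative limits of tensor programs appear in [11, 12]. These results concern a given program. We need control of all training runs at once, because the transfer rule does not know the run.

Several of our tools are borrowed. Lemma 6.2 adapts the derivative bounds of Golikov and Yang [13] and the interpolation of Guerra and Toninelli [14]. Lemma 6.3 combines Maurey's empirical method [15] with Richardson extrapolation, which is used for particle systems in [16]. The entropy condition has the form of the Vapnik–Chervonenkis criterion [17], with neurons as samples, and the exponent $1/4$ is that of convex aggregation [18]. The lower bounds use Fano's inequality and the Garnaev–Gluskin theorem [19].

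## 3 Methodology

### 3.1 The setting

Fix a depth $L\ge1$, a number of steps $T\ge1$, a bound $\bar\eta>0$ and a readout scale $\alpha\ge0$. Fix a smooth, non-affine activation $\sigma$ whose derivatives of every positive order are bounded, such as tanh, GELU or SiLU. Constants may depend on these choices. They never depend on the widths, the input dimension or the data.

Inputs lie in a nonempty set $\mathcal X$ contained in the unit sphere of $\mathbb R^d$. Both $d$ and $\mathcal X$ may depend on $n$. For $a,a'\in\mathbb R^n$ write $\langle a,a'\rangle=\frac1n\sum_i a_ia_i'$. Products of vectors are entrywise.

**Definition 3.1 (Network and runs).** The network with parameters $\theta=(U,w^2,\dots,w^L,v)$ computes

$$h^1=Ux,\qquad h^\ell=\tfrac1n w^\ell a^{\ell-1},\qquad a^\ell=\sigma(h^\ell),\qquad f(x)=\langle v,a^L\rangle .$$

Its backward pass is $z^L=v$, $\ \delta^\ell=\sigma'(h^\ell)z^\ell$, $\ z^{\ell-1}=\frac1n(w^\ell)^\top\delta^\ell$. At initialisation all entries are independent, with $U_{ij}\sim\mathcal N(0,1)$, $w^\ell_{ij}\sim\mathcal N(0,n)$, and $v=\alpha g$ for a standard Gaussian vector $g$.

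A *step* consists of finitely many examples $(x_k,y_k)\in\mathcal X\times[-1,1]$ and rates $\eta_{k,\ell}\ge0$ whose *mass* $\sum_k\max_\ell\eta_{k,\ell}$ is at most $\bar\eta$. With residuals $\chi_k=y_k-f(x_k)$, it adds

$$\sum_k\eta_{k,1}\chi_k\,\delta^1(x_k)x_k^\top,\qquad \sum_k\eta_{k,\ell}\chi_k\,\delta^\ell(x_k)a^{\ell-1}(x_k)^\top,\qquad \sum_k\eta_{k,L+1}\chi_k\,a^L(x_k)$$

to $U$, $w^\ell$ and $v$ respectively. A *run* $\mathcal D$ is a sequence of $T$ steps. Its *update* at width $n$ is $\Delta^n=\theta^n_T-\theta^n_0$.

This is μP gradient descent with arbitrary batches and layerwise learning rates. We measure updates in the Euclidean norm for which the step is a gradient step:

$$\|\Delta\|^2=\frac1n|\Delta U|_F^2+\frac1{n^2}\sum_{\ell=2}^L|\Delta w^\ell|_F^2+\frac1n|\Delta v|^2 .$$

It dominates the operator norm of each $\Delta w^\ell/n$, so it also controls the hidden features.

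**Definition 3.2 (Transfer rules).** Let $\theta_0^n$ and $\theta_0^N$ be independent initialisations. Let $\Delta^{\rm obs}=\Delta^n+sZ$, where $s\in[0,1]$ and $Z$ has independent standard Gaussian entries. A *transfer rule* is a measurable function $\hat\Delta$ of $(\theta_0^n,\theta_0^N,\Delta^{\rm obs})$. It may use $\mathcal X$, but not the run. The best possible errors are

$$\mathcal E_n(s)=\sup_{N\ge n}\inf_{\hat\Delta}\ \sup_{\mathcal D}\ \mathbb E\|\hat\Delta-\Delta^N\|,\qquad \mathcal E^*_n(s)=\sup_{N\ge n}\inf_{\hat\Delta}\ \mathbb E\sup_{\mathcal D}\|\hat\Delta-\Delta^N\| .$$

In $\mathcal E_n$ the run is fixed in advance. In $\mathcal E_n^*\ge\mathcal E_n$ it may depend on the initialisations. When $s=1$, the noise in each entry of $\Delta w^\ell$ and $\Delta v$ is of the same order as the entry itself.

### 3.2 Framework for weight transfer

The rule uses a finite dictionary $\mathcal B$, constructed in Section 6.4 from a net of $\mathcal X$. An element $B$ is a recipe that can be evaluated on an initialisation of any width $n$. The result $B^n$ is a parameter array, each block of which is a sum of $T$ rank-one terms.

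For an index map $I:[N]\to[n]$, let $I^*\Delta$ be the width-$N$ array with rows $\Delta U_{I(i)}$ and entries $\Delta w^\ell_{I(i),I(j)}$ and $\Delta v_{I(i)}$. Call $I$ *balanced* if it takes each value at most $\lceil N/n\rceil$ times.

> **Algorithm 1: Weight transfer.**
>
> **Input:** $\theta_0^n$, $\theta_0^N$, $\Delta^{\rm obs}$.
>
> 1. Find a probability vector $\hat\lambda$ on $\mathcal B$ minimising $\|\Delta^{\rm obs}-\sum_B\hat\lambda_BB^n\|$.
> 2. Set $\hat\Delta=\sum_B\hat\lambda_BB^N$.
> 3. (Sampling version, for $s=0$.) Find a balanced $\hat I$ minimising $\|\hat I^*\Delta^n-\hat\Delta\|$.
>
> **Output:** $\theta_0^N+\hat\Delta$, or $\theta_0^N+\hat I^*\Delta^n$ in the sampling version.

### 3.3 The threshold and the RC ansatz

Let $H(r)$ be the logarithm of the least number of closed balls of radius $r$, centred in $\mathcal X$, that cover $\mathcal X$. The entropy condition is

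$$H(r)/n\to0\quad\text{as }n\to\infty,\ \text{ for every }r>0. \tag{H}$$

All statements below are in the setting of Section 3.1.

**Theorem 3.3 (Threshold).**

(a) If (H) holds, then $\mathcal E_n(s)\to0$ for every $s\in[0,1]$.

(b) If (H) fails, then $\mathcal E_n(s)\not\to0$ for every $s\in(0,1]$, and $\mathcal E_n^*(0)\not\to0$.

The hard runs in (b) consist of one step that changes only the readout. For $\alpha=0$ this is an ordinary first gradient step, because all other gradients vanish.

Say that $\mathcal X$ has *entropy dimension* at most $D$, where $D\ge1$, if $H(r)\le D\log(e/r)$ for all $r\in(0,1]$.

**Theorem 3.4 (Rates).** For every $\kappa>0$ there are $C,c>0$ such that the following hold.

(a) If $\mathcal X$ has entropy dimension at most $D\le cn$, then $\mathcal E_n^*(s)\le C(D/n)^{1/4-\kappa}$ for all $s\in[0,1]$.

(b) Under the same assumption, for all $N\ge n$,

$$\mathbb E\sup_{\mathcal D}\ \sup_{t\le T,\ x\in\mathcal X}|f^n_t(x)-f^N_t(x)|\le C(D/n)^{1/2-\kappa}.$$

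(c) Let $\mathcal X$ consist of $P$ orthonormal vectors, with $n\ge C$ and $n^2\le P\le e^n$, and put $D=\log P$. Then $\mathcal E_n(1)\ge c(D/n)^{1/4}$ and $\mathcal E_n^*(0)\ge c(D/n)^{1/2}$.

**Theorem 3.5 (RC ansatz for μP updates).** Assume (H) and $s=0$. For suitable dictionaries, the sampling version of Algorithm 1 satisfies

$$\sup_{N\ge n}\ \sup_{\mathcal D}\ \mathbb E\,\|\hat I^*\Delta^n-\Delta^N\|\longrightarrow0 .$$

The proof shows that, to any fixed accuracy, $\Delta w^\ell_{ij}$ is a bilinear function of finite-dimensional labels of the neurons $i$ and $j$. The empirical laws of these labels are asymptotically the same at both widths. This is the picture of [1], with two changes: it applies to the update, and the dimension of the labels depends on the accuracy.

The last result allows more steps than neurons. Let $\mathrm{cl}:\mathbb R\to[-2,2]$ be smooth, odd, nondecreasing and 1-Lipschitz, equal to the identity on $[-1,1]$ and locally constant outside a compact set. Put $\mathrm{cl}_R(z)=R\,\mathrm{cl}(z/R)$.

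**Theorem 3.6 (Long clipped runs).** Let $\sigma$ be bounded and fix $R_0\ge1$. In Definition 3.1, use $\chi_k=\mathrm{cl}_{R_0}(y_k-f(x_k))$ and $\delta^\ell=\sigma'(h^\ell)\,\mathrm{cl}_{R_0}(z^\ell)$, and allow any number of steps of total mass at most $\bar\eta$. Then (H) implies $\mathcal E_n(s)\to0$ for all $s\in[0,1]$. For each $s\in(0,1]$ the converse also holds.

## 4 Examples

**Example 4.1 (No knowledge of the inputs).** For the whole sphere, $H(r)\le d\log(3/r)$, and $H(1/2)\ge cd$ for large $d$. By Theorems 3.3(b) and 3.4(a), exact weights determine the large update for all runs simultaneously if and only if $d/n\to0$.

**Example 4.2 (Tokens).** Suppose the inputs are unit vectors encoding strings of $K$ tokens from a vocabulary of size $V\ge3$. Then the entropy dimension is at most $K\log V$. A width $n\gg K\log V$ suffices, whatever the dimension of the encoding.

**Example 4.3 (Selecting data on the small model).** Choose a data mixture, an ordering or a synthetic training set by minimising a Lipschitz validation loss of one particular small network. Under the assumption of Theorem 3.4(b), the choice is optimal for the large network up to an expected error $C(D/n)^{1/2-\kappa}$. This holds however many candidate runs were tried.

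## 5 Conclusion

Over a bounded training horizon, the width needed for noise-tolerant zero-shot transfer in μP perceptrons is set by the entropy of the input domain. Above this threshold, and with exact weights, sampling rows and columns of the update is enough.

Several questions remain. The dictionary is exponentially large in $H(r)$, with constants that grow quickly with depth and number of steps, so our results say nothing about saving computation. For exact weights we only locate the exponent of $\mathcal E_n^*(0)$ between $1/4$ and $1/2$, and we do not prove that (H) is necessary when the run is also fixed in advance. We do not treat ReLU, Adam, or unclipped runs of unbounded length.

## References

[1] X. Chen, W. Kuang, L. Deng, W. Han, B. Bai, G. dos Reis. A mean field ansatz for zero-shot weight transfer. arXiv:2408.08681.

[2] G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

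[3] G. Yang et al. Tuning large neural networks via zero-shot hyperparameter transfer. NeurIPS, 2021.

[4] T. Chen, I. Goodfellow, J. Shlens. Net2Net: Accelerating learning via knowledge transfer. ICLR, 2016.

[5] P. Wang et al. Learning to grow pretrained models for efficient transformer training. ICLR, 2023.

[6] Y. Ma, N. Chen, M. Díaz, S. Hayou, D. Kunisky, S. Villar. μpscaling small models: Principled warm starts and hyperparameter transfer. arXiv:2602.10545.

[7] D. Chijiwa. Transferring learning trajectories of neural networks. ICLR, 2024.

[8] Y. Ma, A. Dayan, Y. Eitan, H. Maron, S. Villar. Transferable graph metanetworks. arXiv:2610.00420.

[9] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[10] P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.

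[11] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

[12] Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

[13] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[14] F. Guerra, F. L. Toninelli. The thermodynamic limit in mean field spin glass models. Comm. Math. Phys., 2002.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[16] J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. Ann. Appl. Probab., 2022.

[17] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[18] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[19] A. Garnaev, E. Gluskin. On widths of the Euclidean ball. Soviet Math. Dokl., 1984.

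[20] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[21] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[22] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.

[23] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

## 6 Appendix

### 6.1 Notation and spaces

For $X\in\mathbb R^n$ put $\|X\|=\langle X,X\rangle^{1/2}$ and $\overline X=\langle X,\mathbf 1\rangle$. We write $X\otimes Y=XY^\top$, and $\|\cdot\|_p$ for the $L^p$ norm of a real random variable. From now on $U$, $W^\ell=w^\ell/n$ and $g$ denote initial values, and $W$ is any one of the $W^\ell$. The norm $\|W\|_{\rm op}$ has bounded moments and exceeds $3$ with probability at most $2e^{-cn}$ [20].

**Definition 6.1 (Formulas).** A *formula* is a finite tree built by the following rules.

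- (F1) Leaves: $Ux$ with $x\in\mathcal X$, the vector $g$, and $c\mathbf 1$ with $|c|\le1$.
- (F2) $\psi(X_1,\dots,X_l)$, applied entrywise, where $\psi$ is smooth and it and all its derivatives grow at most polynomially.
- (F3) $WX$ and $W^\top X$.
- (F4) $SX$, where $S=\frac1n\mathbf 1\mathbf 1^\top$.
- (F5) A convex combination of any finite number of formulas of the same type.

The *type* of a formula is obtained by forgetting the values $x$ and $c$ at the leaves, and the weights and number of terms in (F5). A formula can be evaluated at any width.

A formula is *regular* if it is built from (F1), (F3), (F5), rule (F2) with $|\psi(z)|\le C(1+|z|)$, and the operation $\langle X,Y\rangle Y'=S(XY)\,Y'$.

Consider step $t$ of a run. Write its rates as $\bar\eta\,p_{t,k}c_{t,k,\ell}$, where $p_t$ is a probability vector and $c_{t,k,\ell}\in[0,1]$. This is possible after adding an example with zero rates. Put $X^\ell_{t,k}=\bar\eta\,c_{t,k,\ell}\,\chi_{t,k}\,\delta_t^\ell(x_{t,k})$. For $\ell\ge2$,

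$$h_t^\ell(x)=W^\ell a_t^{\ell-1}(x)+\sum_{t'<t}\sum_kp_{t',k}\big\langle a_{t'}^{\ell-1}(x_{t',k}),a_t^{\ell-1}(x)\big\rangle X^\ell_{t',k},$$

$$z_t^{\ell-1}(x)=(W^\ell)^\top\delta_t^\ell(x)+\sum_{t'<t}\sum_kp_{t',k}\big\langle X^\ell_{t',k},\delta_t^\ell(x)\big\rangle a_{t'}^{\ell-1}(x_{t',k}).$$

The expression for $h_t^1$ is the same, with $Ux$ as first term and coefficients $x_{t',k}\cdot x$. The readout $v_t$ is $\alpha g$ plus its increments. The maps $\sigma(h)$ and $\sigma'(h)z$ have linear growth.

By induction, all these vectors are regular formulas. Their types do not depend on $x$ or on the run, and the formulas themselves do not depend on the width. Each block of the update has the form

$$\sum_{t<T}\sum_kp_{t,k}\,X_{t,k}\otimes Y_{t,k}, \tag{6.1}$$

where $X_{t,k}$ is such a formula. The factor $Y_{t,k}$ is such a formula for $w^\ell$, an input for $U$, and the number $1$ for $v$.

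### 6.2 Analysis of a single formula

**Lemma 6.2.** For each type and each $p<\infty$ there is $C$ such that every formula $X$ of that type satisfies

$$\|X_i^n\|_p\le C,\qquad \big\|\overline{X^n}-\overline X^\infty\big\|_2\le Cn^{-1/2},$$

for a deterministic number $\overline X^\infty$. The constant depends on the maps $\psi$ only through growth bounds on them and their derivatives.

*Proof.* We compare one network of width $M=Kn$ with $K$ independent networks of width $n$. Split $[M]$ into $K$ blocks of size $n$. Let $S_0$ be the averaging matrix over $[M]$, let $S_1$ average within blocks, and put

$$S_\tau=(1-\tau)S_0+\tau S_1,\qquad \Pi=S_1-S_0 .$$

The matrix $\Pi$ is an orthogonal projection of rank $K-1$. Evaluate formulas with $S_\tau$ in (F4) and with independent entries $W_{ij}\sim\mathcal N(0,(S_\tau)_{ij})$. Then $\tau=0$ gives the wide network and $\tau=1$ gives the $K$ narrow ones.

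In this proof we also allow block indicators and an extra standard Gaussian vector as leaves. Constants may depend on $K$, but not on $n$ or $\tau$.

*Step 1: moments.* We show by induction on the type that every partial derivative of $X_i$, of a given order in the entries of the matrices $W^\ell$, is bounded in every $L^p$. This includes order zero.

Leaves are immediate. Rule (F2) follows from the chain rule and Hölder's inequality, and (F4), (F5) follow from Minkowski's inequality.

A derivative of $(WX)_i$ equals $\sum_jW_{ij}Y_j$, where $Y$ is the same derivative of $X$, plus boundedly many lower derivatives of entries of $X$. We use Meyer's inequality [21, Proposition 1.5.4]. It states that for a standard Gaussian vector $\xi$, a smooth vector field $F$ with polynomially growing derivatives, and $p>1$,

$$\|\xi\cdot F(\xi)-\operatorname{div}F(\xi)\|_p\le C_p\big(\big\||F|\big\|_p+\big\||DF|_F\big\|_p\big),$$

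with $C_p$ independent of the dimension. Put $\omega_j=(S_\tau)_{ij}$, write $W_{ij}=\sqrt{\omega_j}\,\xi_j$, and take $F_j=\sqrt{\omega_j}\,Y_j$, conditionally on all other variables. With $\partial_{ij}=\partial/\partial W_{ij}$,

$$|F|^2=\sum_j\omega_jY_j^2,\qquad \operatorname{div}F=\sum_j\omega_j\partial_{ij}Y_j,\qquad |DF|_F^2=\sum_{j,j'}\omega_j\omega_{j'}(\partial_{ij'}Y_j)^2 .$$

Since $\sum_j\omega_j=1$, all three are bounded in every $L^p$ by the induction hypothesis. The case of $W^\top$ is the same.

*Step 2: variances.* Call a *word* a product of matrices $W^\ell$, $(W^\ell)^\top$, $S_\tau$ and $\operatorname{diag}(Y)$, with $Y$ a formula. Words and their transposes map formulas to formulas.

Write $\sum^*$ for a finite linear combination of bounded total absolute weight, whose terms involve boundedly many types and words of bounded length. Neither the weights nor the formulas and words depend on $i,j$.

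Each node $WY$ or $W^\top Y$ contributes one term to the chain rule. The convex weights of the nodes lying over a given node of the type sum to one. Hence

$$\partial_{ij}X=\sum\nolimits^*Y_j\,Je_i+\sum\nolimits^*Y_i\,Je_j \tag{6.2}$$

with words $J$. Taking the mean of the entries gives

$$\partial_{ij}\overline X=\frac1M\sum\nolimits^*Y_iY'_j \tag{6.3}$$

with formulas $Y,Y'$. In the same way, the gradient of $\overline X$ in row $i$ of $U$ is $M^{-1}\sum^*Y_i\,x$, and its derivative in entry $i$ of a Gaussian leaf is $M^{-1}\sum^*Y_i$. The Gaussian Poincaré inequality and Step 1 give $\operatorname{Var}\overline X\le C/M$.

Apply this to the product of a formula $Y$ with a block indicator. If $Y$ itself has no indicator leaves, its $K$ block averages have the same expectation by symmetry. Therefore

$$\mathbb E\|\Pi Y\|^2\le C/M. \tag{6.4}$$

Also, for a word $J$ and an independent standard Gaussian vector $g'$, Step 1 gives

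$$M^{-1}\mathbb E|J|_F^2=\mathbb E\|Jg'\|^2\le C. \tag{6.5}$$

*Step 3: interpolation.* Let $X$ have no extra leaves. For $0<\tau<1$, Gaussian integration by parts gives

$$\frac{d}{d\tau}\mathbb E\overline X=\frac12\sum_W\sum_{i,j}\Pi_{ij}\,\mathbb E\,\partial_{ij}^2\overline X+\sum\nolimits^*\mathbb E\langle Y,\Pi Y'\rangle .$$

The last sum comes from the nodes (F4), and is $O(M^{-1/2})$ by (6.4).

Differentiate (6.3) using (6.2), and absorb diagonal factors into words. Up to exchanging $i$ and $j$, every term of $M\partial_{ij}^2\overline X$ has the form $J_{ii}Y_j$ or $J_{ij}$. These satisfy

$$\Big|\frac1M\sum_{i,j}\Pi_{ij}J_{ii}Y_j\Big|\le M^{-1/2}|J|_F\,\|\Pi Y\|,\qquad \Big|\frac1M\sum_{i,j}\Pi_{ij}J_{ij}\Big|\le\frac{\sqrt K}{M}|J|_F .$$

By (6.4) and (6.5), both have expectation $O(M^{-1/2})$. Writing $\mu_n=\mathbb E\overline{X^n}$, we obtain $|\mu_{Kn}-\mu_n|\le C_Kn^{-1/2}$.

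Taking $K=2$ shows that $\mu_{2^jn}$ converges as $j\to\infty$, to a limit within $Cn^{-1/2}$ of $\mu_n$. Since $|\mu_{2^jn}-\mu_{2^j}|\le C_n2^{-j/2}$, this limit does not depend on $n$. Together with the variance bound for $K=1$, this proves the lemma. ∎

We write $\langle X,Y\rangle^\infty$ for $\overline{XY}^\infty$.

### 6.3 Linearisation of training

Fix finitely many regular types, of depth at most $b_0$. Fix parameters $q,u,m\in\mathbb N$, $R\ge1$ and $r\in(0,1]$. Take a minimal $r$-net of $\mathcal X$, and let $x^\circ$ be a net point nearest to $x$. Put

$$\varepsilon=\sqrt{m^{b_0}(1+H(r))/n},\qquad \beta=r+m^{-q}+R^{-u}+\varepsilon .$$

We assume that $\beta\le1$ and that $n$ exceeds a constant depending on $L$.

Below, the exponent $b$ depends only on the types and on $q$. The constant $C$ may also depend on $u$ and $p$. Both may increase from line to line.

**Lemma 6.3.** Each of the types has a finite set of formulas, called *atoms*, and each formula $X$ of that type has an associated convex combination $\tilde X$ of these atoms. Neither depends on the width or the initialisation. For every $p<\infty$:

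(a) The logarithm of the number of atoms is at most $Cn\varepsilon^2$. All entries of atoms are bounded by $CR^b$.

(b) $\big\|\max_{A,A'}|\langle A,A'\rangle-\langle A,A'\rangle^\infty|\big\|_p\le CR^b\varepsilon$, where $A,A'$ range over all atoms.

(c) $\sup_X\big\|\,\|X-\tilde X\|\,\big\|_p\le CR^b\beta$.

(d) If $\mathcal X$ has entropy dimension at most $D$ and $r\ge\sqrt{D/n}$, then (c) holds with the supremum inside the $L^p$ norm.

The same bounds hold at every width $N\ge n$.

*Proof.* *Step 1: extrapolation.* Choose $c_1,\dots,c_{2q}$ with $\sum_jc_j=1$ and $\sum_jc_jj^{-i}=0$ for $1\le i<2q$. This is a Vandermonde system. Let $\zeta$ be a random vector in $[-\Lambda,\Lambda]^l$, where $\Lambda\ge1$, and let $\zeta^{(m)}$ be the average of $m$ independent copies. For $\psi$ as in (F2),

$$\Big|\sum_jc_j\,\mathbb E\psi(\zeta^{(jm)})-\psi(\mathbb E\zeta)\Big|\le C\Lambda^bm^{-q}. \tag{6.6}$$

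To see this, expand $\psi$ at $\mathbb E\zeta$ to order $2q-1$. The remainder is controlled by $\mathbb E|\zeta^{(m)}-\mathbb E\zeta|^{2q}\le C\Lambda^{2q}m^{-q}$. Each central moment of $\zeta^{(m)}$ of order between $1$ and $2q-1$ is a polynomial in $1/m$ of degree less than $2q$ with no constant term. The weights $c_j$ therefore cancel it.

*Step 2: construction.* We proceed by induction on the type, and regard $\tilde X$ as the expectation of a random atom.

- For $Ux$ the atoms are the $\mathrm{cl}_R(Ux^\circ)$, and $\tilde X$ is the one belonging to $x$. For $g$ the only atom is $\mathrm{cl}_R(g)$. For $c\mathbf 1$ the atoms are $\pm\mathbf 1$, mixed to have mean $c\mathbf 1$.
- For (F5), keep the atoms and mix their laws.
- For $WX$, use $\mathrm{cl}_R(WA)$, where $A$ is the random atom of $X$. Treat $W^\top X$ likewise.
- For $\langle X,Y\rangle Y'$, use $\langle A,A'\rangle A''$ with independent random atoms of the three arguments.
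- For $\psi(X_1,\dots,X_l)$, draw $j$ with probability $|c_j|/|c|_1$, where $|c|_1=\sum_j|c_j|$. Let $A_i^{(jm)}$ be an average of $jm$ independent random atoms of $X_i$. Use $\operatorname{sign}(c_j)\,|c|_1\,\psi(A_1^{(jm)},\dots,A_l^{(jm)})$.

Each rule multiplies the logarithm of the number of atoms by at most $Cm$, which gives the count in (a). The bound on the entries follows by induction.

Writing a sign as a factor $\pm\mathbf 1$, all atoms of a given type have one common type. It does not depend on $m$, and it depends on $R$ only through $\mathrm{cl}_R$. We have $|\mathrm{cl}_R(z)|\le|z|$, and the derivatives of $\mathrm{cl}_R$ are bounded uniformly in $R\ge1$. So Lemma 6.2 applies to atoms with constants independent of $m$ and $R$.

*Step 3: concentration.* Let $\mathcal G$ be the event that $\|W^\ell\|_{\rm op}\le3$ for all $\ell$. On $\mathcal G$, every atom is a $CR^bn^{-1/2}$-Lipschitz map from the standard Gaussian vector $(U,\sqrt n\,W^2,\dots,\sqrt n\,W^L,g)$ to $(\mathbb R^n,\|\cdot\|)$. This follows by induction from the bound on the entries and from

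$$\|WA-W'A'\|\le3\|A-A'\|+|W-W'|_F\,\|A'\| .$$

Suppose that $F$ is $\Lambda$-Lipschitz on $\mathcal G$ and that $\mathbb P(F\le a)\ge3/4$. Since $\mathbb P(\mathcal G)\ge3/4$, Gaussian isoperimetry gives

$$\mathbb P(\mathcal G,\ F>a+\Lambda t)\le e^{-t^2/2}.$$

Apply this to $F=|\langle A,A'\rangle-\langle A,A'\rangle^\infty|$. Lemma 6.2 allows $a=Cn^{-1/2}$. A union bound and (a) prove (b) on $\mathcal G$. Off $\mathcal G$ we use $F\le CR^b$ and $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

Next let $Y$ range over the arguments of $\mathrm{cl}_R$ in the construction, namely $Ux^\circ$, $g$, $WA$ and $W^\top A$. Take $F=\|Y-\mathrm{cl}_R(Y)\|$. The moment bound in Lemma 6.2 gives $\mathbb EF^2\le CR^{-2u}$. The same argument then yields

$$\big\|\max_Y\|Y-\mathrm{cl}_R(Y)\|\big\|_p\le C(R^{-u}+R^b\varepsilon). \tag{6.7}$$

For the leaves, $F$ is globally Lipschitz and $\mathcal G$ is not needed. For the other $Y$, we use $F\le CR^b\|W\|_{\rm op}$ off $\mathcal G$.

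*Step 4: the error.* We prove (c) and (d) together, for all $p$, by induction on the type.

At a leaf, the error is at most $\|U(x-x^\circ)\|$ plus a term covered by (6.7). For fixed $x$, the $L^p$ norm of $\|U(x-x^\circ)\|$ is at most $Cr$.

In case (d), Dudley's inequality bounds the Gaussian width of $\{x-x^\circ:x\in\mathcal X\}$ by $C\sqrt D$. Chevet's inequality and Gaussian concentration [20] then give

$$\big\|\sup_x\|U(x-x^\circ)\|\big\|_p\le C\big(r+\sqrt{D/n}\big)\le Cr .$$

For the inductive step, let $e$ be the largest of the errors of the arguments. Let $\Lambda=CR^b\ge1$ bound the entries of their approximations.

- For (F5), the error is at most the corresponding convex combination of errors.
- For (F3), it is at most $\|W\|_{\rm op}\,e$ plus the maximum in (6.7).
- For $\langle X,Y\rangle Y'$, it is at most $(\Lambda+e)^3-\Lambda^3$.
- For (F2), we have $|\psi(z)-\psi(\tilde z)|\le C\Lambda^b|z-\tilde z|$ whenever $|\tilde z|_\infty\le\Lambda$. If $|z|_\infty\le2\Lambda$, this follows from the growth of $\nabla\psi$. Otherwise $|z-\tilde z|\ge|z|_\infty/2\ge1$, and it follows from the linear growth of $\psi$. Applying (6.6) in each coordinate, the error is at most $C\Lambda^b(e+m^{-q})$.

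These inequalities hold for every initialisation. Hölder's inequality and $\beta\le1$ complete the induction, with the supremum on either side of the $L^p$ norm. No exponent of $R$ depends on $u$ or $p$. Finally, replacing $n$ by $N\ge n$ only decreases $\varepsilon$, and it leaves the count of atoms unchanged. ∎

### 6.4 Analysis of the weight transfer algorithm

Apply Lemma 6.3 to the types of Section 6.1. An element of the dictionary $\mathcal B$ is formed as follows. For each block and each $t<T$, choose one product $A\otimes A'$ of atoms of the types occurring in (6.1), and sum over $t$. For the block $U$ the second factor is a net point, and for $v$ it is $1$. Then

$$\log|\mathcal B|\le Cn\varepsilon^2,\qquad \|B^n\|\le CR^b .$$

Write $B^n\lambda=\sum_B\lambda_BB^n$. In (6.1), replace every formula by its approximation and every input by its net point. The result is $B^n\lambda$ for a probability vector $\lambda$ that *depends only on the run*. In particular, the same $\lambda$ serves both widths.

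Let $\langle\cdot,\cdot\rangle$ also denote the inner product of parameter arrays. Define

$$e^n=\|\Delta^n-B^n\lambda\|,\qquad G=\max_{B,B'}\big|\langle B^n,B'^n\rangle-\langle B^N,B'^N\rangle\big|,\qquad G'=\max_B|\langle Z,B^n\rangle| .$$

Inner products of rank-one terms factorise. So Lemma 6.3 gives

$$\mathbb Ee^n+\mathbb Ee^N\le CR^b\beta,\qquad \mathbb EG\le CR^b\varepsilon .$$

Given $\theta_0^n$, each $\langle Z,B^n\rangle$ is a centred Gaussian with variance at most $\|B^n\|^2/n$. Hence $\mathbb EG'\le CR^b\varepsilon$.

Put $\rho=B^n(\hat\lambda-\lambda)$. Since $B^n\hat\lambda$ is the projection of $\Delta^{\rm obs}$ onto a convex set containing $B^n\lambda$,

$$\|\rho\|^2\le\langle\Delta^{\rm obs}-B^n\lambda,\rho\rangle\le e^n\|\rho\|+2G' .$$

Thus $\|\rho\|^2\le(e^n)^2+4G'$. Since $|\hat\lambda-\lambda|_1\le2$, we also have $\|B^N(\hat\lambda-\lambda)\|^2\le\|\rho\|^2+4G$. Therefore, for every run and every outcome,

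$$\|\hat\Delta-\Delta^N\|\le e^n+e^N+2\sqrt G+2\sqrt{G'}. \tag{6.8}$$

The right side has expectation at most $CR^b(\beta+\sqrt\varepsilon)$.

**Proof of Theorem 3.3(a).** Take $q=1$ and $u=b+1$. Given $\gamma>0$, choose $R$ so that $CR^{b-u}\le\gamma$. Then choose $m$ and $r$ so that $CR^b(r+1/m)\le\gamma$. By (H), $\varepsilon\to0$ for these fixed parameters. So $\limsup_n\mathcal E_n(s)\le2\gamma$. ∎

**Proof of Theorem 3.4(a) and (b).** Put $\varrho=\sqrt{D/n}$ and fix a small $\kappa'>0$. Choose, in this order,

$$r=\varrho,\qquad m=\lceil\varrho^{-\kappa'}\rceil,\qquad q=\lceil1/\kappa'\rceil,\qquad R=\varrho^{-\kappa'/b},\qquad u=\lceil b/\kappa'\rceil .$$

Then $m^{-q}\le\varrho$, $R^{-u}\le\varrho$ and $\varepsilon\le C\varrho^{1-b_0\kappa'}$. In particular, $\beta\le1$ and $n$ is large when $D/n$ is small. Moreover,

$$R^b\beta\le C\varrho^{1-(b_0+1)\kappa'},\qquad R^b\sqrt\varepsilon\le C\varrho^{1/2-(b_0+1)\kappa'} .$$

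By Lemma 6.3(d), the bounds on $e^n$ and $e^N$ hold with the supremum over runs inside the expectation. As $b_0$ does not depend on $\kappa'$, inequality (6.8) proves (a).

For (b), write $f_t(x)=\langle v_t,a_t^L(x)\rangle$. By Lemma 6.3(d), replacing both vectors by their approximations costs $CR^b\beta$ at either width, uniformly in the run and in $x$. The two resulting inner products are the same convex combination of inner products of atoms. By Lemma 6.3(b), they differ uniformly by at most $CR^b\varepsilon$ in expectation. ∎

### 6.5 Lower bounds

Write $a(x)=a_0^L(x)$. The usual kernel recursion [22] gives

$$\langle a(x),a(x')\rangle^\infty=\Sigma(x\cdot x'),\qquad \Sigma(t)=\sum_{j\ge0}\gamma_jt^j,\qquad \gamma_j\ge0 .$$

Each layer composes the previous normalised kernel with the series of squared Hermite coefficients of a rescaling of $\sigma$. Since $\sigma$ is Lipschitz and non-affine, it is not a polynomial. So infinitely many $\gamma_j$ are positive. Also $f_0^N(x)\to0$ in $L^2$ as $N\to\infty$.

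All runs in this section have one nonzero step, which changes only $v$. We use two arguments.

*Noisy weights.* Take $Q\ge16$ runs and choose one uniformly at random. Given the initialisations, the observation is Gaussian. Its mutual information with the chosen run is therefore at most

$$\frac{n}{2s^2}\,\mathbb E\|\Delta^n-\Delta_{\rm ref}\|^2, \tag{6.9}$$

for any reference array $\Delta_{\rm ref}$ depending only on $\theta_0^n$. If (6.9) is at most $\frac14\log Q$, Fano's inequality shows that every guess of the run is wrong with probability at least $1/2$.

Suppose also that the limits, as $N\to\infty$, of the pairwise distances between the $Q$ arrays $\Delta^N$ all exceed $2\rho$. A transfer rule yields a guess by selecting the nearest $\Delta^N$. Letting $N\to\infty$ gives $\mathcal E_n(s)\ge\rho/2$.

*Exact weights.* Take $P>n$ inputs with $|x\cdot x'|\le\mu$ for distinct $x,x'$. The Garnaev–Gluskin theorem [19] states that every linear map $\mathbb R^P\to\mathbb R^n$ has a null vector $\nu$ with

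$$|\nu|_1=1,\qquad |\nu|_2^2\ge c\min\{1,\log(eP/n)/n\}. \tag{6.10}$$

Apply it to $\nu\mapsto\sum_x\nu_xa^n(x)$. Consider the two runs with readout rates $\bar\eta|\nu_x|$ and labels $\operatorname{sign}\nu_x$ and $-\operatorname{sign}\nu_x$ respectively. Their updates differ by $2\bar\eta\sum_x\nu_xa(x)$.

At width $n$ this difference vanishes, so a rule gives the same output for both runs. At width $N$, the Gram matrix of the $P$ features converges as $N\to\infty$. Each kernel $(x\cdot x')^j$ is positive semidefinite, so for every $j\ge1$,

$$\mathcal E_n^*(0)^2\ge\bar\eta^2\gamma_j\big(c\min\{1,\log(eP/n)/n\}-\mu^j\big). \tag{6.11}$$

**Proof of Theorem 3.3(b).** If (H) fails, there are $r\in(0,1]$ and $\gamma>0$ with $H(r)\ge\gamma n$ along a subsequence. Take a maximal subset of $\mathcal X$ whose distinct points satisfy $|x\pm x'|>r/2$, and let $P$ be its size. The balls of radius $r/2$ around these points and their negatives cover $\mathcal X$. Hence $P\ge e^{H(r)}/2$. Distinct points satisfy $|x\cdot x'|\le\mu:=1-r^2/8$.

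For $s>0$, use the $P$ runs consisting of a single example $(x,1)$ with readout rate $\eta\le\bar\eta$. Their updates are $\eta(1-f_0(x))a(x)$. With $\Delta_{\rm ref}=0$, Lemma 6.2 bounds (6.9) by $Cn\eta^2/s^2$. For a small fixed $\eta$ and large $n$ in the subsequence, this is at most $\frac14\log P$.

Fix $j\ge1$ with $\gamma_j>0$. The limiting squared distances are

$$2\eta^2\big(\Sigma(1)-\Sigma(x\cdot x')\big)\ge2\eta^2\gamma_j(1-\mu).$$

So $\mathcal E_n(s)$ is bounded away from zero along the subsequence.

For exact weights, the minimum in (6.11) is bounded below along the subsequence. Choosing a fixed large $j$ with $\gamma_j>0$ makes the right side a positive constant. ∎

**Proof of Theorem 3.4(c).** The bound on $\mathcal E_n^*(0)$ is (6.11) with $\mu=0$, since $\log(eP/n)\ge D/2$.

For the noisy bound, put $m=\lceil C_1\sqrt{n/D}\rceil$, where $C_1$ is a large constant. For large $n$ we have $4m\le P$ and $\log(P/m)\ge D/2$. By [23, Lemma 4.10], there are $Q$ subsets $V\subset\mathcal X$ of size $m$, with pairwise symmetric differences of size at least $m/2$, such that

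$$\log Q\ge cm\log(P/m)\ge c'C_1\sqrt{nD}.$$

Let run $V$ use the examples $(x,1)$, $x\in V$, with readout rates $\bar\eta/m$. The limiting squared distance between runs $V$ and $V'$ is

$$\bar\eta^2\big(\Sigma(1)-\Sigma(0)\big)\,|V\triangle V'|/m^2,$$

which is of order $1/m$. By Lemma 6.2, the expected squared distance at width $n$ is at most $C/m+Cn^{-1/2}$.

Taking one of the runs as reference, (6.9) is at most $C(n/m+\sqrt n)\le C\sqrt{nD}$, with $C$ independent of $C_1\ge1$. For large $C_1$ this is at most $\frac14\log Q$. Hence $\mathcal E_n(1)\ge cm^{-1/2}\ge c(D/n)^{1/4}$. ∎

### 6.6 Long clipped runs

**Proof of Theorem 3.6.** The noisy lower bound of Section 6.5 applies unchanged, because $|\mathrm{cl}_{R_0}(1-f_0)-1|\le|f_0|$.

For the upper bound, note that $a^\ell$, $\delta^\ell$ and $\chi_k$ now have bounded entries. A step of mass $\mu$ therefore moves the parameters by at most $C\mu$, and every trajectory stays in a ball of radius $C\bar\eta$ around $\theta_0$.

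Work on the event that $\|g\|$ and all $\|W^\ell\|_{\rm op}$ are at most $3$. Its complement has probability at most $Ce^{-cn}$. On that ball, the forward pass is Lipschitz in $\theta$, uniformly in the width and the input. So is the backward pass, because $\sigma'(h)\,\mathrm{cl}_{R_0}(z)$ is a Lipschitz function of $(h,z)$. Hence the increment of a step of mass $\mu$ is $C\mu$-Lipschitz in $\theta$.

Fix $\gamma>0$. Group consecutive steps greedily, so that each group is a single step or has mass at most $\gamma$. Two adjacent groups have total mass greater than $\gamma$, so there are at most $2\bar\eta/\gamma+1$ groups.

Merge each group into one step containing all its examples. For a group of mass $\mu\le\gamma$, this introduces a local error of at most $C\mu^2\le C\gamma\mu$. By the discrete Gronwall inequality, the final update changes by at most $C\gamma$, at both widths.

The merged run has a bounded number of steps, and its vectors are again regular formulas. So Section 6.4 applies, with $\mathbb Ee^n$ and $\mathbb Ee^N$ increased by at most $C\gamma+Ce^{-cn}$. Under (H), this gives $\limsup_n\mathcal E_n(s)\le C\gamma$ for every $\gamma>0$. ∎

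### 6.7 Sampling methods

**Proof of Theorem 3.5.** For every balanced $I$, the definition of $\hat I$ gives

$$\|\hat I^*\Delta^n-\Delta^N\|\le\|I^*\Delta^n-\Delta^N\|+2\|\hat\Delta-\Delta^N\| .$$

By the proof of Theorem 3.3(a), the last term tends to zero in expectation, uniformly in the run and in $N$, when the dictionary is refined slowly with $n$. It remains to show that a good balanced map exists.

*Labels.* Fix $\gamma>0$. Choose a dictionary with fixed parameters for which $\mathbb Ee^n+\mathbb Ee^N\le\gamma$ for large $n$. Draw $M$ independent elements from $\lambda$, and call their average $B_*$. At either width, its expected distance from $B^n\lambda$ or $B^N\lambda$ is at most $CR^bM^{-1/2}$. So for a large fixed $M$, some draw satisfies

$$\mathbb E\|\Delta^n-B_*^n\|+\mathbb E\|\Delta^N-B_*^N\|\le2\gamma .$$

The array $B_*$ involves a fixed number of atoms $A_1,\dots,A_l$. Give neuron $i$ the label $\zeta_i=(A_{1,i},\dots,A_{l,i})$, which lies in a fixed cube. The hidden entries of $B_*$ are bilinear in $(\zeta_i,\zeta_j)$. Its input rows and readout entries are linear in $\zeta_i$. The coefficients are bounded and are the same at both widths.

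*Coupling.* Let $\pi^n$ and $\pi^N$ be the empirical laws of the labels. Take a finite smooth partition of unity $(\varphi_k)$ on the cube, with supports of diameter at most $h$. Lemma 6.2 applies to the formulas $\varphi_k(A_1,\dots,A_l)$, so

$$\mathbb E|\pi^n(\varphi_k)-\pi^N(\varphi_k)|\le C_hn^{-1/2},$$

uniformly in the run and in $N$. For each $k$, couple as much of the measures $\varphi_k\pi^n$ and $\varphi_k\pi^N$ as their masses allow, and couple the remainder arbitrarily. The quadratic Wasserstein distance then satisfies

$$\mathbb E\,\mathcal W_2(\pi^n,\pi^N)^2\le h^2+C_hn^{-1/2}.$$

*Indices.* An optimal coupling, multiplied by $N$, is a nonnegative $N\times n$ matrix with row sums $1$ and column sums $N/n$. The polytope of nonnegative matrices with row sums $1$ and column sums at most $\lceil N/n\rceil$ has integer vertices, and these are the balanced maps. So some balanced $I$ satisfies

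$$\frac1N\sum_i|\zeta_i^N-\zeta^n_{I(i)}|^2\le\mathcal W_2(\pi^n,\pi^N)^2 .$$

It follows that $\|B_*^N-I^*B_*^n\|\le C_\gamma\,\mathcal W_2(\pi^n,\pi^N)$.

Since $\lceil N/n\rceil\le2N/n$, the map $I^*$ has norm at most $2$. Altogether,

$$\mathbb E\min_I\|I^*\Delta^n-\Delta^N\|\le4\gamma+C_\gamma\big(h^2+C_hn^{-1/2}\big)^{1/2}.$$

Let $n\to\infty$, then $h\to0$, and then $\gamma\to0$. ∎
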